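# Exact convergence orders of the central path for nondegenerate state constrained Poisson control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Barrier methods for elliptic control problems with a pointwise state bound are known to approximate the optimal control with order $1/2$ in the barrier parameter $\mu$. We determine the true order for distributed control of $-\Delta+c_0$ in two and three dimensions. We assume smooth data, a Slater point and a pointwise nondegeneracy condition, for which it suffices that an explicit function of the data is positive on the active set. The active set must avoid the boundary, except for Neumann problems on boxes with a constant bound. No regularity of the active set is assumed. If it has an interior point, the order is exactly $5/8$ for barrier functions of order $1\le k<5/3$, including the logarithm, and exactly $3k/(6k-2)$ for $k>5/3$. At $k=5/3$ our upper and lower bounds differ by a logarithmic factor. If it has no interior point and $k<5/3$, the order exceeds $5/8$. For discretizations with exact quadrature we deduce the largest admissible $\mu$ in terms of the discretization error.

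**Keywords** Elliptic optimal control · Pointwise state constraints · Interior point method · Central path · Sharp error estimates

## 1 Introduction and basic results

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain and let $A=-\Delta+c_0$ with a constant $c_0\ge0$. We impose homogeneous Dirichlet conditions or, if $c_0>0$, homogeneous Neumann conditions. The solution operator $\mathcal G$ of $A$ is bounded from $L^2(\Omega)$ into $H^1(\Omega)\cap C(\overline\Omega)$. For $\alpha>0$ we consider

$$\min_{v\in L^2(\Omega)}J(v)=\frac12\|\mathcal Gv-y_0\|_{L^2}^2+\frac\alpha2\|v\|_{L^2}^2\quad\text{subject to }\mathcal Gv\le\overline y. \tag{1.1}$$

We write $u$ for the solution, $y=\mathcal Gu$ for its state and $K=\{x\in\overline\Omega:y(x)=\overline y(x)\}$ for the active set.

Following Hinze and Schiela [12], for $k\ge1$ and $\mu>0$ we replace (1.1) by

$$\min_{v\in L^2(\Omega)}J(v)+\int_\Omega l(\mathcal Gv;\mu;k)\,dx,\qquad l(y;\mu;k)=\begin{cases}-\mu\ln(\overline y-y),&k=1,\\[2pt] \dfrac{\mu^k}{(k-1)(\overline y-y)^{k-1}},&k>1,\end{cases} \tag{1.2}$$

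with $l=+\infty$ for $y\ge\overline y$. The solutions $u^\mu$, with states $y^\mu$, form the central path. Schiela [16] proved

$$\|u^\mu-u\|_{L^2}\le C\sqrt\mu, \tag{1.3}$$

and the coupling of $\mu$ to the mesh size in [12] rests on this bound. In the experiment of [12, Sect. 6], however, the path converges faster than (1.3) predicts. Our purpose is to find its actual order.

**Assumption 1.1** We have $\overline y\in C(\overline\Omega)\cap C^{4,1}_{\rm loc}(\Omega)$ and $y_0\in L^2(\Omega)\cap C^{0,1}_{\rm loc}(\Omega)$. Some control $\hat u$ satisfies $\mathcal G\hat u<\overline y$ on $\overline\Omega$. In addition, one of the following holds.

- (a) $K\subset\Omega$. For Dirichlet conditions this is automatic.
- (b) $\Omega$ is a rectangular box with Neumann conditions, $\overline y$ is constant, $y_0\in C^{0,1}(\overline\Omega)$ and $K\ne\overline\Omega$.

In the interior of $K$ the Lagrange multiplier of (1.1) equals the function

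$$f:=y_0-\overline y-\alpha A^2\overline y. \tag{1.4}$$

The next assumption is therefore a form of strict complementarity.

**Assumption 1.2** For every $x\in K$, either $f(x)>0$, or $u-A\overline y$ is bounded below by a positive constant a.e. in a neighbourhood of $x$.

This holds if $f>0$ on $K$. For example, it holds for the Dirichlet Laplacian with a constant bound whenever $y_0>\overline y$ in $\Omega$. It requires no smoothness, connectedness or thickness of $K$. Section 6 shows that it cannot be dropped.

Define

$$\omega(\mu):=\begin{cases}\mu^{5/8},&1\le k<5/3,\\ \mu^{5/8}|\ln\mu|^{1/2},&k=5/3,\\ \mu^{3k/(6k-2)},&k>5/3.\end{cases} \tag{1.5}$$

**Theorem 1.3** *Let Assumptions 1.1 and 1.2 hold and fix $k\ge1$. There are $c,C>0$ such that the following holds for all sufficiently small $\mu>0$.*

*(i)* $\|u^\mu-u\|_{L^2}+\|y^\mu-y\|_{H^1}+\|y^\mu-y\|_{L^\infty}\le C\,\omega(\mu)$.

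*(ii) If $K$ has an interior point, then* $\|u^\mu-u\|_{L^2}\ge c\max\{\mu^{5/8},\mu^{3k/(6k-2)}\}$.

*(iii) If $K$ has no interior point, then* $\|u^\mu-u\|_{L^2}\le C(\mu^{9/14}+\mu^{3k/(6k-2)})$.

Under these assumptions the exponent in (1.3) is thus never sharp. For $k<5/3$ the order is $5/8$ precisely when $K$ has an interior point. The exponents depend neither on the dimension nor on the shape of $K$.

The following picture motivates the proof. Deep inside $K$ the gap $\overline y-y^\mu$ is close to $\mu f^{-1/k}$, while on $\partial K$ it is much smaller. The optimality system has order four, so the transition occupies a layer of width $\mu^{1/4}$. There the control error has size $\mu^{1/2}$, which gives $\mu^{5/8}$ in $L^2$. A second layer, of width $\delta=\mu^{k/(3k-1)}$, carries the part of the multiplier that lives on $\partial K$. It contributes $\delta^{3/2}$ and dominates when $k>5/3$. The main difficulty is to justify this without knowing that $\partial K$ is a surface.

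Section 2 records the optimality systems. Section 3 contains auxiliary estimates for $\overline y-y$ near $K$, and Section 4 proves Theorem 1.3. Section 5 treats parameter adjustment and Section 6 gives analytical examples.

We comment on related work. Path-following algorithms for (1.2) are analysed in [17, 18]. We know of no earlier proof of an order above $1/2$ for the central path of (1.1). For the Signorini problem, Hansbo and Larson [10] recently proved the order $1/2$ and also observed faster convergence. The closest result in spirit is due to Hintermüller, Schiela and Wollner [11]. They study the length of the Moreau–Yosida path and discuss its dependence on the shape of the active set.

Bergounioux and Kunisch [3] describe the multiplier under the hypothesis that the active set is smooth. Boundedness of the control goes back to Frehse [9] and Caffarelli and Friedman [5] for the biharmonic obstacle problem, and to Casas, Mateos and Vexler [7] for (1.1). Aleksanyan [1] obtains regularity of the biharmonic free boundary under flatness and geometric hypotheses.

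In Section 3.1 we apply the maximum principle to the Laplacian of a power of the solution. This technique is modelled on the Aronson–Bénilan estimate [2] and on the pointwise inequalities for entire solutions of fourth order equations in [8, 15].

## 2 The regularized problem

Assumptions 1.1 and 1.2 are in force in Sections 2–4. Constants may depend on the data and on $k$, but not on $\mu$.

In case (b) we reflect all functions evenly across the faces of the box. This gives the same problem on a flat torus, with Lipschitz data, and the optimality systems carry over. In that case $\Omega$ denotes the torus from now on. In both cases $K$ is then a compact proper subset of $\Omega$. We put

$$g=\overline y-y,\qquad g^\mu=\overline y-y^\mu,\qquad e=g^\mu-g=y-y^\mu .$$

We write $K^\circ$ for the interior of $K$, and set $\Gamma=K\setminus K^\circ$ and $D=\Omega\setminus K$. Fix open sets $K\subset N\Subset N'\Subset\Omega$, with $N'$ smooth. On the torus take $N=N'=\Omega$. All balls centred in $N$ that occur below are taken small enough to be Euclidean balls in $N'$.

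On $Y=\mathcal G(L^2(\Omega))$ we use

$$\langle\varphi,\psi\rangle=\alpha(A\varphi,A\psi)_{L^2}+(\varphi,\psi)_{L^2},\qquad \|\varphi\|_Y^2=\langle\varphi,\varphi\rangle .$$

The space $Y$ contains all compactly supported $H^2$ functions. By interior regularity and Sobolev's inequality,

$$\|\varphi\|_{H^1(\Omega)}+\|\varphi\|_{C(\overline\Omega)}+\|\varphi\|_{H^2(N')}+\|\nabla\varphi\|_{L^6(N')}\le C\|\varphi\|_Y. \tag{2.1}$$

Moreover, $\|e\|_Y$ is equivalent to $\|u-u^\mu\|_{L^2}$.

We use the following optimality conditions; see [6, 16] and [12, Theorems 1.5 and 2.1, (2.4)]. There are finite nonnegative measures $\lambda$ and $\lambda^\mu$ such that, for all $\varphi\in Y$,

$$\langle y,\varphi\rangle-(y_0,\varphi)_{L^2}+\int\varphi\,d\lambda=0,\qquad \langle y^\mu,\varphi\rangle-(y_0,\varphi)_{L^2}+\int\varphi\,d\lambda^\mu=0 .$$

The measure $\lambda$ is supported in $K$. We have $g^\mu>0$ a.e., and

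$$\lambda^\mu=\Lambda\,dx+\nu^\mu,\qquad \Lambda:=(\mu/g^\mu)^k, \tag{2.2}$$

where $\nu^\mu\ge0$ is concentrated on $\{g^\mu=0\}$. Subtraction gives

$$\langle e,\varphi\rangle=\int\varphi\,d\lambda^\mu-\int\varphi\,d\lambda\qquad\text{for all }\varphi\in Y. \tag{2.3}$$

In the sense of distributions in $\Omega$,

$$\alpha A^2g+g=\lambda-f. \tag{2.4}$$

Hence $g\in C^4(D)$ by Schauder theory. Since $g=0$ on $K^\circ$,

$$\lambda=f\,1_{K^\circ}\,dx+\lambda_\Gamma,\qquad\lambda_\Gamma:=\lambda|_\Gamma . \tag{2.5}$$

On $K^\circ$ we also have $u=A\overline y$. Assumption 1.2 therefore forces $f>0$ on the closure of $K^\circ$.

The next lemma is classical [5, 9]. We include the local argument.

**Lemma 2.1** *In $N'$ we have $|\Delta g|\le C$ and $|\nabla g|^2\le Cg$. The measure $\sigma:=\Delta^2g$ vanishes in $K^\circ$ and satisfies $|\sigma|\le\alpha^{-1}\lambda_\Gamma+C\,dx$ in $N'$.*

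*Proof* Let $B_1\Subset B_2\Subset\Omega$ be balls of diameter less than one. Let $p_j$ be the Newtonian potential of $\lambda|_{B_j}$, or the logarithmic potential if $d=2$. Then $0\le p_1\le p_2$ in $B_2$. By (2.4), $\Delta(\Delta g)-\lambda/\alpha\in L^2_{\rm loc}$. Hence $q_j:=\Delta g+p_j/\alpha$ is continuous in $B_j$.

Let $x\in K\cap\overline{B_1}$. Since $g\ge0=g(x)$, for small $s$ we have

$$0\le\frac1{|\partial B_s|}\int_{\partial B_s(x)}g=\int_0^s\frac{t}{d\,|B_t|}\int_{B_t(x)}\Delta g\,dx'\,dt .$$

The means of the superharmonic function $p_2$ over $B_t(x)$ tend to $p_2(x)$. It follows that $p_2(x)\le\alpha q_2(x)$. So $p_1$ is bounded above on the support of its measure, and hence everywhere, by the maximum principle for potentials [13, Chap. I]. Thus $\Delta g$ is locally bounded.

Harnack's inequality and the interior gradient estimate now give $|\nabla g(x)|\le C(g(x)/s+s)$ for small $s$. Taking $s$ to be a small multiple of $\sqrt{g(x)}$ gives the gradient bound. The assertions on $\sigma$ follow from (2.4) and (2.5). □

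## 3 The gap near the active set

### 3.1 Growth of the gap

**Proposition 3.1** *There are $c_1,R_1>0$ such that*

$$\max_{\overline{B_R(x)}}g\ge c_1R^3\qquad\text{for all }x\in N\setminus K^\circ,\ 0<R\le R_1 . \tag{3.1}$$

*Proof* Away from $K$ the function $g$ has a positive lower bound. By compactness it suffices to prove (3.1) for $x$ near a given point $x_0\in K$.

Suppose first that the second alternative of Assumption 1.2 holds at $x_0$. Then $\Delta g=c_0g+u-A\overline y\ge c>0$ near $x_0$. The maximum principle gives the stronger lower bound $cR^2/(2d)$.

Now let $f\ge f_0>0$ on $B_{2r_0}(x_0)\Subset N'$. In $D$ put

$$w=g^{2/3},\qquad W=\Delta w,\qquad E=|\nabla w|^2/w,\qquad \mathcal L=w\Delta+2\nabla w\cdot\nabla .$$

We show that $W$ has a positive lower bound near $x_0$.

*Step 1: a differential inequality.* We have $\Delta g=\frac32w^{1/2}(W+\frac12E)$. Direct differentiation gives

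$$\begin{aligned}w^{1/2}\Delta(w^{1/2}W)&=w\Delta W+\nabla w\cdot\nabla W+\tfrac12W^2-\tfrac14WE,\\ w^{1/2}\Delta(w^{1/2}E)&=2|D^2w|^2+2\nabla w\cdot\nabla W-2w^{-1}D^2w(\nabla w,\nabla w)-\tfrac12WE+\tfrac34E^2 .\end{aligned}$$

Put $M=D^2w-\nabla w\otimes\nabla w/(2w)$, so that $\operatorname{tr}M=W-\frac12E$. Adding half of the second line to the first yields

$$\tfrac23w^{1/2}\Delta^2g=\mathcal LW+|M|^2+\tfrac12(\operatorname{tr}M)^2 . \tag{3.2}$$

Since $d\le3$, we have $|M|^2\ge\frac13(\operatorname{tr}M)^2$. By (2.4), $\Delta^2g\le-f_0/\alpha+2c_0\Delta g$ in $D\cap B_{2r_0}(x_0)$. With $a=2f_0/(3\alpha)$ we obtain there

$$\mathcal LW\le-\tfrac56\big(W-\tfrac12E\big)^2-a\sqrt w+2c_0w\big(W+\tfrac12E\big). \tag{3.3}$$

We also note that $\mathcal Lw^\gamma=\gamma w^\gamma(W+(\gamma+1)E)$ for every real $\gamma$. Finally, Lemma 2.1 gives

$$W=\tfrac23g^{-1/3}\Big(\Delta g-\frac{|\nabla g|^2}{3g}\Big)\ge-C_*w^{-1/2}. \tag{3.4}$$

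*Step 2: localization.* For $x_1\in B_{r_0}(x_0)$ define on $B_{r_0}(x_1)$

$$\eta(x)=\frac{|x-x_1|^2}{(r_0^2-|x-x_1|^2)^{2}} .$$

Then $|\nabla\eta|\le C(\eta^{1/2}+\eta^{3/2})$ and $|\Delta\eta|\le C(1+\eta^2)$. Recall that $|\nabla w|=\sqrt{wE}$. At points where $W\le1$ and $w\le w_0$, Young's inequality gives

$$2c_0w\big(W+\tfrac12E\big)+\mathcal L\eta\le Cw(1+E^2+\eta^2)+C\sqrt{wE}\,(\eta^{1/2}+\eta^{3/2})\le\sqrt w\,\Big(\frac a2+C_1(E^2+\eta^2)\Big),$$

provided $w_0\le1$ is small. The constant $C_1$ does not depend on $w_0$ or $x_1$. We fix $w_0$ so that also $C_1\sqrt{w_0}\le1/20$. Then we fix $b_0$ with $b_0w_0^{1/2}\ge1+C_*w_0^{-1/2}$.

For $b\ge b_0$ and $\varepsilon>0$ consider, on $O=\{x\in B_{r_0}(x_1):0<w(x)<w_0\}$, the function

$$\Phi=W+S+Z+\eta,\qquad S=b\sqrt w,\qquad Z=\varepsilon w^{-2/3}.$$

By (3.4), $\Phi\to+\infty$ as $w\to0$ or $|x-x_1|\to r_0$, and $\Phi\ge1$ where $w=w_0$. So if $\inf_O\Phi<1$, the infimum is attained in $O$. At a minimum point we have $W<1$ and $\mathcal L\Phi\ge0$. Therefore

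$$0\le-\tfrac56\big(W-\tfrac12E\big)^2+S\big(\tfrac12W+\tfrac34E\big)-\tfrac23Z\big(W+\tfrac13E\big)+C_1\sqrt w\,(E^2+\eta^2)-\tfrac a2\sqrt w . \tag{3.5}$$

*Step 3: a first lower bound.* Take $b=b_0$ and suppose $\inf\Phi<0$. At the minimum point, $n:=-W>S+Z+\eta$. The right-hand side of (3.5) is then at most

$$-\tfrac56\big(n^2+nE+\tfrac14E^2\big)+\tfrac34nE+\tfrac23n^2+\tfrac1{20}(E^2+n^2)-\tfrac a2\sqrt w<0,$$

a contradiction. Hence $\Phi\ge0$. Evaluating at $x_1$ and letting $\varepsilon\to0$, we find

$$W\ge-b_0\sqrt w\qquad\text{in }B_{r_0}(x_0)\cap\{0<w<w_0\}. \tag{3.6}$$

*Step 4: positivity.* Take $x_1=x_0$ and $b=2b_0$. Choose $\tau\in(0,1)$ with $32b_0\tau+401C_1\tau^2<a/2$, and suppose $\inf\Phi<\tau$. By (3.6), $W\ge-S/2$. At the minimum point we thus have $S/2+Z+\eta<\tau$ and $|W|<\tau$. Each of the terms $\frac12SW$ and $-\frac23Z(W+\frac13E)$ is at most $b_0\tau\sqrt w$. So (3.5) implies

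$$0\le\Big[-\tfrac56\big(W-\tfrac12E\big)^2+\tfrac34SE+C_1\sqrt w\,E^2\Big]+\sqrt w\,\Big(2b_0\tau+C_1\tau^2-\frac a2\Big).$$

If $E\ge20\tau$, the bracket is at most $\big(-\frac56(\frac9{20})^2+\frac3{40}+\frac1{20}\big)E^2\le0$. If $E<20\tau$, it is at most $\sqrt w\,(30b_0\tau+400C_1\tau^2)$. Both cases contradict the choice of $\tau$.

Letting $\varepsilon\to0$ gives $W\ge\tau-2b_0\sqrt w-\eta$ in $O$. Hence $\Delta w\ge\tau/2$ in $D\cap B_{2r_1}(x_0)$ for some $r_1>0$.

*Step 5: conclusion.* We use Caffarelli's nondegeneracy argument [4]. Let $x\in D\cap B_{r_1}(x_0)$ and $R\le r_1$. The function $w-\frac\tau{4d}|\cdot-x|^2$ is subharmonic in $D\cap B_R(x)$, positive at $x$ and negative on $\partial D$. It is therefore positive somewhere on $\partial B_R(x)$. This proves (3.1) for such $x$, and by continuity for $x\in\Gamma\cap B_{r_1}(x_0)$. □

### 3.2 Volume estimates

Where $\sigma$ has small density, $g$ is close to a nonnegative biharmonic function.

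**Lemma 3.2** *Let $x\in N$ and suppose $|\sigma|(B_s(x))\le\beta s^{d-1}$ for $0<s\le R$. Then there is a biharmonic function $H$ in $B_R(x)$ with*

$$0\le g\le H\le g+C\beta R\,|\cdot-x|^2 . \tag{3.7}$$

*Its mean value $m$ over $B_R(x)$ satisfies*

$$m=g(x)+\frac{R^2\Delta H(x)}{2(d+2)},\qquad R^j|D^jH|\le Cm\quad\text{in }B_{R/2}(x),\ 0\le j\le3. \tag{3.8}$$

*If $x\in K^\circ$, then $g\le C\beta R^3$ in $B_{R/2}(x)$. The constants depend only on $d$.*

*Proof* Take $x=0$. A fundamental solution of $\Delta^2$ is $\Psi(\xi)=-|\xi|/(8\pi)$ for $d=3$, and $\Psi(\xi)=|\xi|^2\ln(|\xi|/R)/(8\pi)$ for $d=2$. Put

$$g_1(\xi)=\int_{B_R}\big[\Psi(\xi-\zeta)-\Psi(-\zeta)-\nabla\Psi(-\zeta)\cdot\xi\big]\,d\sigma(\zeta).$$

For $|\xi|<R$ the bracket is bounded in modulus by $C|\xi|^2/|\zeta|$ if $d=3$, and by $C|\xi|^2(R/|\zeta|)^{1/2}$ if $d=2$. This follows from Taylor's formula when $|\zeta|\ge2|\xi|$, and by estimating the three terms separately otherwise.

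Summation over dyadic annuli gives $|g_1(\xi)|\le C'\beta R|\xi|^2$. So $H=g-g_1+C'\beta R|\xi|^2$ is biharmonic and satisfies (3.7). The mean value formula and the interior estimates for biharmonic functions give (3.8), because $H\ge0$.

If $0\in K^\circ$, then $0\le H\le C\beta R|\xi|^2$ near $0$. Hence $\Delta H(0)\le C\beta R$ and $m\le C\beta R^3$. The last assertion now follows from (3.7) and (3.8). □

Let $\kappa>0$ be a small constant, to be fixed in Lemma 3.3. Given $\kappa$, we take $R_0\le R_1$ small and define, for $x\in N$,

$$\rho(x)=\inf\Big(\{s\in(0,R_0):\lambda_\Gamma(B_s(x))>\kappa s^{d-1}\}\cup\{R_0\}\Big).$$

This function is upper semicontinuous. By Lemma 2.1, if $R_0$ is small enough, Lemma 3.2 applies with $\beta=2\kappa/\alpha$ for every $0<R\le\rho(x)$.

**Lemma 3.3** *If $\kappa$ is sufficiently small, the following holds.*

*(i) For $x\in K^\circ$ we have $\rho(x)\le4\operatorname{dist}(x,D)$.*

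*(ii) For $0<R\le R_0$, $t>0$ and every ball $B$ of radius $4R$,*

$$\big|\{x\in B\cap N\setminus K^\circ:\ \rho(x)\ge R,\ g(x)\le t\}\big|\le CR^d\min\{1,(t/R^3)^{1/2}\}.$$

*Proof* The constants in this proof do not depend on $\kappa$.

(i) Let $R=\rho(x)>4\operatorname{dist}(x,D)$. Then $\overline{B_{R/4}(z)}\subset B_{R/2}(x)$ for some $z\in\Gamma$. Proposition 3.1 and Lemma 3.2 give $c_1(R/4)^3\le C\kappa R^3$. This is impossible for small $\kappa$.

(ii) Let $x$ belong to the set in question, and take $H$ and $m$ from Lemma 3.2. By (3.1), (3.7) and (3.8), we have $m\ge c_2R^3$ with $c_2>0$. We may assume $t\le c_2R^3/2$, since otherwise the claim is trivial.

Then $g(x)\le m/2$, so (3.8) gives $\partial_{ii}H(x)\ge m/R^2$ for some $i$. Since $H\ge0$, $H(x)\le t$ and $|D^2H|\le Cm/R^2$ in $B_{R/2}(x)$, we have $|\nabla H(x)|\le C\sqrt{tm}/R$.

Let $\mathbf e_i$ be the $i$th unit vector. The bound on $D^3H$ and (3.7) provide a constant $\theta\in(0,1/2)$ such that, for $|s|\le\theta R$,

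$$g(x+s\mathbf e_i)\ge\frac{ms^2}{4R^2}-\frac{C\sqrt{tm}\,|s|}R-C\kappa Rs^2\ge\frac{ms^2}{8R^2}-\frac{C\sqrt{tm}\,|s|}R .$$

The last step uses $m\ge c_2R^3$ and the smallness of $\kappa$. Consequently

$$g(x+s\mathbf e_i)>t\qquad\text{for }C\sqrt{t/R}\le|s|\le\theta R. \tag{3.9}$$

Let $F_i$ be the Borel set of those points of our set for which (3.9) holds with index $i$. On any segment of length $\theta R$ in direction $\mathbf e_i$, two points of $F_i$ are at most $C\sqrt{t/R}$ apart. Fubini's theorem gives $|F_i|\le CR^{d-1}\sqrt{t/R}$. The sets $F_i$ cover our set. □

The following three estimates replace smoothness of $\partial K$ in the error analysis.

**Proposition 3.4** *For all $t>0$,*

$$|\{x\in K^\circ:\operatorname{dist}(x,D)\le t\}|\le Ct, \tag{3.10}$$

$$|\{x\in N\setminus K^\circ:g(x)\le t\}|\le Ct^{1/3}. \tag{3.11}$$

*For $0<\mu\le1$ and all $\varphi\in Y$ with $\varphi\ge0$ on $\Gamma$,*

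$$\int_{N\setminus K^\circ}\Big(\frac{\varphi_+}{g+\mu}\Big)^{4/9}dx\le C\mu^{-1/9}\Big(\int\varphi\,d\lambda_\Gamma\Big)^{4/9}+C\|\varphi\|_Y^{4/9}. \tag{3.12}$$

*Proof* Let $t<R_0/2$. Every $x$ with $\rho(x)\le t$ is the centre of a ball of some radius $s\le2t$ whose $\lambda_\Gamma$-measure exceeds $\kappa s^{d-1}$. Since $\lambda_\Gamma$ is finite, Vitali's covering lemma gives $|\{\rho\le t\}|\le Ct$. For larger $t$ this is trivial. Together with Lemma 3.3(i) it proves (3.10). It also shows that $\{\rho=0\}$ is a null set.

For $R=2^{-j}R_0$, $j\ge1$, put

$$E_R=\{x\in N\setminus K^\circ:R<\rho(x)\le2R\}.$$

Choose a maximal $R$-separated set of points $x_1,\dots,x_n\in E_R$. The balls $B_i=B_{4R}(x_i)$ cover $E_R$ and have bounded overlap. If $j\ge2$, then $\lambda_\Gamma(B_i)\ge\kappa R^{d-1}$. If $j=1$, then $n\le C$. In both cases $n\le CR^{1-d}$.

Lemma 3.3(ii) now gives $|E_R\cap\{g\le t\}|\le C\min\{R,\sqrt{t/R}\}$. Summation over $R$ proves (3.11).

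For (3.12), let $M_i=\sup_{B_i}\varphi_+$. If $j\ge2$, comparison with the $\lambda_\Gamma$-mean of $\varphi$ and Morrey's inequality give

$$M_i\le CR^{1-d}\int_{B_i}\varphi\,d\lambda_\Gamma+CR^{1-d/6}\|\nabla\varphi\|_{L^6(B_i)} .$$

By Hölder's inequality, $n\le CR^{1-d}$ and (2.1),

$$R^{d-1}\sum_iM_i\le C\int\varphi\,d\lambda_\Gamma+CR^{5/6}\|\varphi\|_Y . \tag{3.13}$$

For $j=1$, (3.13) follows directly from (2.1).

Since $4/9<1/2$, Lemma 3.3(ii) implies

$$\int_{B_i\cap E_R}(g+\mu)^{-4/9}dx\le CR^d(R^3+\mu)^{-4/9}.$$

We multiply by $M_i^{4/9}$, sum over $i$, and use Hölder's inequality and (3.13). This gives

$$\int_{E_R}\Big(\frac{\varphi_+}{g+\mu}\Big)^{4/9}dx\le CR\,(R^3+\mu)^{-4/9}\Big[\Big(\int\varphi\,d\lambda_\Gamma\Big)^{4/9}+R^{10/27}\|\varphi\|_Y^{4/9}\Big].$$

Finally, $\sum_RR(R^3+\mu)^{-4/9}\le C\mu^{-1/9}$ and $\sum_RR^{1-4/3+10/27}=\sum_RR^{1/27}\le C$. □

## 4 Error analysis for the central path

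Throughout this section $\mu$ is small, and

$$r=\mu^{1/4},\qquad\delta=\mu^{k/(3k-1)},\qquad X=\int e\,d\lambda_\Gamma .$$

Then $2\delta\le r$, $\delta^3\le\mu$ and $\delta^3+\mu^{5/4}\le C\omega^2$. Since $e=g^\mu\ge0$ on $\Gamma$, we have $X\ge0$.

### 4.1 Upper bounds

**Theorem 4.1** *We have $\|e\|_Y^2+X\le C\omega(\mu)^2$. If $K^\circ=\emptyset$, then $\|e\|_Y^2+X\le C(\delta^3+\mu^{9/7})$.*

*Proof* We compare $g^\mu$ with a function that reproduces both layers.

*Step 1: the comparison function.* Define the profile

$$P(t)=(\mu^kt^4)^{1/(k+1)} .$$

It satisfies

$$P(\delta)=\delta^3,\qquad P(r)=\mu,\qquad\mu^kP(t)^{1-k}=P(t)^2t^{-4}.$$

The quantity $P(t)^2t^{-3}$ is a constant multiple of $t^{(5-3k)/(k+1)}$. It equals $\delta^3$ at $t=\delta$ and $\mu^{5/4}$ at $t=r$. Hence

$$\sum_{j\ge0:\ 2^j\delta\le4r}P(2^j\delta)^2(2^j\delta)^{-3}\le C\omega^2 . \tag{4.1}$$

This sum is the source of the three cases in (1.5).

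Let $s\in C^\infty(K^\circ)$ be a regularized distance to $D$ [19, Chap. VI]. Thus $s$ is comparable to $\operatorname{dist}(\cdot,D)$, and $|D^js|\le Cs^{1-j}$. The function $\phi=f^{-1/k}$ is positive and Lipschitz near the closure of $K^\circ$. On $K^\circ$, its mollification $\phi_r$ at scale $r$ satisfies

$$\phi_r\ge c,\qquad|\phi_r-\phi|\le Cr,\qquad|\nabla\phi_r|+r|D^2\phi_r|\le C .$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put

$$\psi=\chi(s/\delta)\Big[\big(1-\chi(s/r)\big)P(s)+\chi(s/r)\,\mu\phi_r\Big]\quad\text{in }K^\circ,$$

and $\psi=0$ elsewhere. Fix $\vartheta\in C_c^\infty(\Omega)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $N$. Define

$$\zeta=\delta^3\vartheta+\psi\in Y,\qquad\tilde g=g+\zeta>0,\qquad z=e-\zeta=g^\mu-\tilde g .$$

On the strip $T=\{x\in K^\circ:s(x)\le2r\}$ we have

$$cP(s+\delta)\le\tilde g\le C\mu,\qquad|\psi|+|\nabla\psi|+|D^2\psi|\le CP(s+\delta)(s+\delta)^{-2}.$$

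On $K^\circ\setminus T$ we have $\psi=\mu\phi_r$. By (3.10) and (4.1),

$$\int_TP(s+\delta)^2(s+\delta)^{-4}dx\le C\omega^2,\qquad\text{and so}\qquad\|\zeta\|_Y^2\le C(\omega^2+\mu^2r^{-2}+\delta^6)\le C\omega^2. \tag{4.2}$$

*Step 2: the basic inequality.* Test (2.3) with $z$ and use (2.2) and (2.5). We have $z\le0$ on $\{g^\mu=0\}$ and $z=e-\delta^3$ on $\Gamma$. Also $\langle e,z\rangle\ge\frac12\|e\|_Y^2-\frac12\|\zeta\|_Y^2$. Therefore

$$\frac12\|e\|_Y^2+X\le\frac12\|\zeta\|_Y^2+C\delta^3+\int_{K^\circ}(\Lambda-f)z\,dx+\int_{\Omega\setminus K^\circ}\Lambda z\,dx . \tag{4.3}$$

Where $z>0$ we have $g^\mu>\tilde g$ and $z\le e$. Hence, a.e. in $\Omega$,

$$\Lambda z\le\mu^k\tilde g^{\,1-k}\min\{1,e_+/\tilde g\}. \tag{4.4}$$

*Step 3: the interior of $K$.* On $T$, (4.4) gives

$$(\Lambda-f)z\le\mu^k\tilde g^{\,1-k}+f\tilde g\le CP(s+\delta)^2(s+\delta)^{-4}+C\mu .$$

By (4.2) and (3.10), the integral over $T$ is at most $C(\omega^2+\mu r)\le C\omega^2$.

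On $K^\circ\setminus T$ put $t=g^\mu/\mu$ and $\tilde t=\tilde g/\mu$. Then $|\tilde t-\phi|\le C(r+\delta^3/\mu)$ and

$$(\Lambda-f)z=\mu\,(t^{-k}-\phi^{-k})(t-\tilde t).$$

This is positive only if $t$ lies between $\phi$ and $\tilde t$. Both numbers are bounded below, so the expression is at most

$$C\mu|\tilde t-\phi|^2\le C(\mu^{3/2}+\delta^6/\mu)\le C(\mu^{3/2}+\delta^3).$$

Thus the first integral in (4.3) is at most $C\omega^2$.

*Step 4: the complement.* We split $\Omega\setminus K^\circ$ into three parts.

On $\Omega\setminus N$ we have $\tilde g\ge c$. By (4.4), this part contributes at most $C\mu\|e\|_Y$.

On the part of $N\setminus K^\circ$ where $\tilde g<\mu$, we use $\tilde g=g+\delta^3$, (4.4) and (3.11). The contribution is at most

$$C\sum_{j\ge0:\ 2^j\delta^3\le2\mu}\mu^k(2^j\delta^3)^{4/3-k}\le C\big(\delta^3+\mu^{4/3}|\ln\mu|\big).$$

Indeed, for $k>4/3$ the sum is geometric with first term $\delta^3$. For $k\le4/3$ each term is at most $C\mu^{4/3}$.

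On the remaining part we have $\tilde g\ge\mu$, and hence $\tilde g\ge(g+\mu)/2$. So (4.4) yields $\Lambda z\le C\mu\,(e_+/(g+\mu))^{4/9}$. By (3.12) with $\varphi=e$ and Young's inequality, the contribution is at most

$$C\mu^{8/9}X^{4/9}+C\mu\|e\|_Y^{4/9}\le\frac12X+\frac18\|e\|_Y^2+C\mu^{8/5}+C\mu^{9/7}.$$

Altogether,

$$\int_{\Omega\setminus K^\circ}\Lambda z\,dx\le\frac12X+\frac14\|e\|_Y^2+C(\delta^3+\mu^{9/7}).$$

We insert this and Step 3 into (4.3). Since $9/7>5/4$, the first assertion follows. If $K^\circ=\emptyset$, then $\psi=0$, $\|\zeta\|_Y\le C\delta^3$, and Step 3 is not needed. This gives the second assertion. □

### 4.2 Lower bounds

**Theorem 4.2** *Let $K^\circ\ne\emptyset$. Then $\|e\|_Y\ge c\,\mu^{5/8}$ if $k\le5/3$, and $\|e\|_Y\ge c\,\delta^{3/2}$ if $k>5/3$.*

*Proof* Put $s=r$ if $k\le5/3$, and $s=\delta$ otherwise.

*Step 1: choice of a ball.* Every ball around a point of $\partial K^\circ$ contains a ball in $K^\circ$ and a ball in $D$. Fix such a pair, of equal radius, inside a small ball in $N$. Consider the parallel segments that join the inner half of the first ball to the second.

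For small $s$ we can choose $n\ge cs^{1-d}$ of these segments at mutual distance at least $40s$. Each contains a point $x_j$ with $\operatorname{dist}(x_j,D)=s$. The balls $B_{20s}(x_j)$ are disjoint, and $B_s(x_j)\subset K^\circ$.

The definition of $\rho$ and Lemma 3.3(i) give $s\le\rho(x_j)\le4s$. Hence $\lambda_\Gamma(B_{5s}(x_j))\ge\kappa s^{d-1}$. By averaging, one of the points, say $x_*$, satisfies, with $B=B_{20s}(x_*)$,

$$\|e\|_{H^2(B)}^2\le Cs^{d-1}\|e\|_Y^2,\qquad\int_Be\,d\lambda_\Gamma\le Cs^{d-1}X,\qquad\lambda_\Gamma(B)\le Cs^{d-1}. \tag{4.5}$$

Put $\varepsilon=s^{3/2}\|e\|_Y$. We draw three conclusions from (4.5).

First, by Theorem 4.1 there is a point $z_*\in\Gamma\cap B_{5s}(x_*)$ with

$$0\le e(z_*)\le CX\le C\omega^2. \tag{4.6}$$

Second, the Bramble–Hilbert lemma and the embedding $H^2\subset C^0$ give an affine function $\ell$ with

$$\sup_B|e-\ell|\le Cs^{2-d/2}\|D^2e\|_{L^2(B)}\le C\varepsilon . \tag{4.7}$$

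Third, let $\hat\varphi\in C_c^\infty(B_1(0))$ and $\varphi(x)=\hat\varphi((x-x_*)/s)$. Then (2.3) and (2.5) give

$$\Big|\int\varphi\,d\lambda^\mu-\int\varphi f\,dx\Big|=|\langle e,\varphi\rangle|\le C_{\hat\varphi}\,s^{d-4}\varepsilon . \tag{4.8}$$

*Step 2: the case $k\le5/3$.* Here $s^4=\mu$. If the assertion fails, then $\varepsilon/\mu\to0$ along a sequence $\mu\to0$. Passing to a subsequence, we may assume $f(x_*)\to f_*>0$ and $(z_*-x_*)/s\to\xi_*$. Define

$$\hat g(\xi)=\mu^{-1}g^\mu(x_*+s\xi),\qquad\hat\ell(\xi)=\mu^{-1}\ell(x_*+s\xi).$$

Since $e=g^\mu$ on $B_s(x_*)$, (4.7) shows that $\hat g-\hat\ell\to0$ uniformly on $B_1(0)$. In particular $\hat\ell\ge-o(1)$ there.

By (4.8), the rescaled measures $\lambda^\mu$ converge to the constant $f_*$ in the sense of distributions on $B_1(0)$. They dominate $\hat g^{-k}d\xi$ and agree with it where $\hat g>0$.

If $\hat\ell$ were unbounded, then $\hat g\to\infty$ uniformly on $B_{1/2}(0)$ along a subsequence. This would give $f_*=0$. So we may assume that $\hat\ell$ converges to an affine function $\ell_\infty$, which is nonnegative on $B_1(0)$.

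The limit is not identically zero, since otherwise $\hat g^{-k}\to\infty$. Hence $\ell_\infty>0$ in $B_1(0)$, and $\ell_\infty^{-k}=f_*$ there. Thus $\ell_\infty$ is a positive constant. But $\omega^2/\mu\to0$, so (4.6) and (4.7) give $\ell_\infty(\xi_*)=0$. This is a contradiction.

*Step 3: the case $k>5/3$.* Here $s=\delta$ and $\omega^2=\delta^3$. If the assertion fails, then $\varepsilon=o(\delta^3)$ along a sequence.

The measure $\sigma$ vanishes on $B_\delta(x_*)$. By (4.5) and Lemma 2.1, $|\sigma|(B)\le C\delta^{d-1}$. Lemma 3.2 with $R=20\delta$ therefore gives $g\le C\delta^3$ on $B_{10\delta}(x_*)$.

Since $g+e\ge0$, (4.7) implies $\ell\ge-C\delta^3$ on that ball. By (4.6), $\ell(z_*)\le C\delta^3$, and $z_*\in B_{5\delta}(x_*)$. As $\ell$ is affine, it follows that $\ell\le C\delta^3$ on $B_\delta(x_*)$. On this ball we obtain

$$g^\mu\le C\delta^3,\qquad\Lambda\ge c\mu^k\delta^{-3k}=c/\delta .$$

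For a fixed nonzero $\hat\varphi\ge0$, (4.8) now yields

$$c\delta^{d-1}\le C\delta^d+C\delta^{d-4}\varepsilon=o(\delta^{d-1}),$$

a contradiction. □

*Proof of Theorem 1.3* Parts (i) and (iii) follow from Theorem 4.1 and (2.1). Part (ii) is Theorem 4.2, because $\delta^{3/2}=\mu^{3k/(6k-2)}$, and $3k/(6k-2)\ge5/8$ exactly when $k\le5/3$. □

*Remark 4.3* The bound (1.3) is derived from $J(u^\mu)-J(u)\le C\mu$, and that route cannot give more. Let $K^\circ\ne\emptyset$ and test (2.3) with a fixed nonzero $\varphi\ge0$ supported in $K^\circ$. This gives $\int\varphi\Lambda\le C$, so $\int\varphi g^\mu\ge c\mu$ by Jensen's inequality. Hence

$$J(u^\mu)-J(u)=\frac12\|e\|_Y^2+\int g^\mu\,d\lambda\ge c\mu .$$

The square root of the objective gap thus overestimates the control error by an unbounded factor.

## 5 Parameter adjustment

Let $u_h^\mu$ be the solution of (1.2) with $\mathcal G$ replaced by its piecewise linear finite element approximation on a quasi-uniform mesh of size $h$. The barrier term is integrated exactly. Hinze and Schiela prove estimates of the form

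$$\|u^\mu-u_h^\mu\|_{L^2}\le C_Eh^\gamma,\qquad C_E\text{ independent of }\mu. \tag{5.1}$$

They obtain $\gamma=1-d/4$ for $H^2$-regular problems and any $\gamma<2-d/2$ on smooth domains [12, Corollaries 4.2 and 4.4]. They then balance (5.1) with (1.3), which leads to $\mu\sim h^{2\gamma}$.

**Corollary 5.1** *Let Assumptions 1.1 and 1.2 and the estimate (5.1) hold. Let $k\ne5/3$, and put $p=\min\{5/8,\,3k/(6k-2)\}$. For small $\mu$,*

$$\|u-u_h^\mu\|_{L^2}\le C(\mu^p+h^\gamma).$$

*If $K$ has an interior point, then also*

$$\|u-u_h^\mu\|_{L^2}\ge c\mu^p-C_Eh^\gamma .$$

*In that case, for any coupling with $\mu(h)\to0$, the overall error is $O(h^\gamma)$ if and only if $\mu(h)=O(h^{\gamma/p})$.*

*Proof* Combine Theorem 1.3 with (5.1) and the triangle inequality. □

For $1\le k<5/3$ the path may therefore be stopped at

$$\mu\sim h^{8\gamma/5},$$

and, if $K$ has an interior point, no earlier. For $k=2$ the corresponding value is $\mu\sim h^{5\gamma/3}$. The rule $\mu\sim h^{2\gamma}$ of [12] is only approached as $k\to\infty$.

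The corollary concerns exact quadrature. We do not prove an analogous improvement of [12, Theorem 3.6], which treats quadrature rules for the barrier term.

## 6 Examples

*Example 6.1* (The hypotheses of Theorem 1.3(ii) can be met.) Let $\Omega=B_1(0)$, $A=-\Delta$ with Dirichlet conditions, and $\overline y=1$. Choose a radial function $g$ with the following properties:

- $g=0$ for $|x|\le1/2$;
- $g=t^3-3t^4$ for small $t=|x|-1/2>0$;
- $g$ is smooth and positive for $|x|>1/2$, and equals $1$ near $\partial\Omega$.

For $|x|>1/2$ put $f=-\alpha\Delta^2g-g$. As $t\to0$, this tends to $24\alpha(4-d)>0$. Extend $f$ by this constant to the inner ball, and set $y_0=1+f$.

Then $y=1-g$ satisfies the optimality system. The multiplier is $f\,dx$ on $B_{1/2}(0)$ plus $6\alpha$ times surface measure on its boundary. Both assumptions hold, and the logarithmic barrier has order exactly $5/8$.

*Example 6.2* (Assumption 1.2 cannot be dropped.) Let $\Omega=B_2(0)$, $A=-\Delta$ with Dirichlet conditions, $k=1$ and $y_0=0$. Let $\overline y\ge0$ be smooth and positive on $\partial\Omega$. Then Assumption 1.1 holds, $u=y=0$ and $\lambda=0$.

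Put $\varepsilon=\|e\|_Y$. We have $g^\mu\le\overline y+C\varepsilon$. Testing (2.3) with a cutoff function that equals one on $B_{3/2}(0)$ gives

$$\mu\int_{B_{3/2}(0)}\frac{dx}{\overline y+C\varepsilon}\le C\varepsilon .$$

If $\overline y$ vanishes on a ball in $B_{3/2}(0)$, then $f=0$ there, and we get $\varepsilon\ge c\sqrt\mu$. So (1.3) is sharp for such degenerate data.

If $\overline y=(|x|^2-1)^4$, then $K$ is the unit sphere and $f<0$ on $K$. The integral is at least $c\varepsilon^{-3/4}$. Hence $\varepsilon\ge c\mu^{4/7}$, which is again slower than $\mu^{5/8}$.

*Example 6.3* The experiment in [12, Sect. 6] uses the unit square, $A=-\Delta+1$, $\overline y=0.55$, $y_0=2x_1x_2$ and $\alpha=10^{-3}$. With natural boundary conditions it belongs to case (b) of Assumption 1.1, and $f=2x_1x_2-0.55055$. Theorem 1.3 applies provided the active set lies in $\{f>0\}$. We have not verified this inclusion rigorously. Subject to it, the path converges faster than $\sqrt\mu$ by a power of $\mu$ for every barrier order, which is consistent with the observation reported there.

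## References

1. Aleksanyan, G.: Regularity of the free boundary in the biharmonic obstacle problem. Calc. Var. Partial Differ. Equ. **58**, 206 (2019)
2. Aronson, D.G., Bénilan, P.: Régularité des solutions de l'équation des milieux poreux dans $\mathbb R^N$. C. R. Acad. Sci. Paris Sér. A-B **288**, A103–A105 (1979)
3. Bergounioux, M., Kunisch, K.: On the structure of Lagrange multipliers for state-constrained optimal control problems. Syst. Control Lett. **48**, 169–176 (2003)
4. Caffarelli, L.A.: The obstacle problem revisited. J. Fourier Anal. Appl. **4**, 383–402 (1998)
5. Caffarelli, L.A., Friedman, A.: The obstacle problem for the biharmonic operator. Ann. Sc. Norm. Super. Pisa Cl. Sci. (4) **6**, 151–184 (1979)
6. Casas, E.: Control of an elliptic problem with pointwise state constraints. SIAM J. Control Optim. **24**, 1309–1318 (1986)
7. Casas, E., Mateos, M., Vexler, B.: New regularity results and improved error estimates for optimal control problems with state constraints. ESAIM Control Optim. Calc. Var. **20**, 803–822 (2014)
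8. Fazly, M., Wei, J., Xu, X.: A pointwise inequality for the fourth-order Lane–Emden equation. Anal. PDE **8**, 1541–1563 (2015)
9. Frehse, J.: On the regularity of the solution of the biharmonic variational inequality. Manuscr. Math. **9**, 91–103 (1973)
10. Hansbo, P., Larson, M.G.: A barrier-regularized symmetric Nitsche method for the Signorini problem. arXiv:2608.30470 (2026)
11. Hintermüller, M., Schiela, A., Wollner, W.: The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. SIAM J. Optim. **24**, 108–126 (2014)
12. Hinze, M., Schiela, A.: Discretization of interior point methods for state constrained elliptic optimal control problems: optimal error estimates and parameter adjustment. Comput. Optim. Appl. **48**, 581–600 (2011)
13. Landkof, N.S.: Foundations of Modern Potential Theory. Springer, Berlin (1972)
14. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983) (for the Harnack, Schauder and interior estimates used above)
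15. Ngô, Q.A., Nguyen, V.H., Phan, Q.H.: A pointwise inequality for a biharmonic equation with negative exponent and related problems. Nonlinearity **31**, 5484–5499 (2018)
16. Schiela, A.: Barrier methods for optimal control problems with state constraints. SIAM J. Optim. **20**, 1002–1031 (2009)
17. Schiela, A.: An interior point method in function space for the efficient solution of state constrained optimal control problems. Math. Program. **138**, 83–114 (2013)
18. Schiela, A., Günther, A.: An interior point algorithm with inexact step computation in function space for state constrained optimal control. Numer. Math. **119**, 373–407 (2011)
19. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
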